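# A Planar Human-Vector SIS Model with Long-Lived Vectors: Sharp Epidemic Threshold and Optimal Placement of Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic version of the human-vector susceptible–infected–susceptible model on the square lattice. Humans move within a bounded distance of their homes. Vectors are born at rate $\omega$, diffuse at rate $D$, and die at rate $\mu$. We prove that, as $\mu\to0$ with the other parameters fixed, the critical birth rate is asymptotic to $\mu^2\log(1/\mu)/(8\pi D)$. The well-mixed threshold is therefore wrong by an unbounded factor, and the contagion and recovery rates play no role at leading order. We then determine where protection should be placed, in the same limit. Suppose that a fixed fraction $\theta$ of humans remains exposed in each cell of side $\mu^{-\alpha/2+o(1)}$, with cells much smaller than the flight range $\mu^{-1/2}$. The best arrangement multiplies the critical rate by $1+\alpha(1-\theta)/\theta$, whereas protecting a fixed fraction of humans at random has no leading-order effect. Finally, we find the asymptotically cheapest combination of vector control and such protection under linear costs.

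## I. Introduction

Since Ross and Macdonald, interventions against vector-borne diseases have been compared through their effect on a threshold formula [1]. Zino, Casu, and Rizzo [2] recently did so for a human-vector susceptible–infected–susceptible (HV-SIS) model. In their system of ordinary differential equations (ODEs), the disease is eradicated exactly when

$$\sigma_0=\frac{\beta_h\beta_v\omega}{\gamma\mu^2}\le1. \tag{1}$$

Here $\beta_h,\beta_v$ are the contagion rates, $\gamma$ is the human recovery rate, and $\omega,\mu$ are the birth and death rates of vectors. From (1), they found the cheapest combination of vector control, which raises $\mu$, and personal protection, which lowers $\beta_h$. They left open how the movement of humans and vectors in space affects these conclusions.

Many spatial models of vector-borne diseases are deterministic [3], [4], and in a homogeneous landscape such models return the well-mixed threshold. Repeated contacts between the same individuals are known to matter in small populations and households [5], [6], and lattice models have been studied in statistical physics [7]. For infections carried by random walkers, survival and extinction regimes have been established without locating the critical value [8]–[11]. Critical values have been located for rapidly stirred contact processes [12]–[14]. There the limit is the mean-field value, and the planar logarithm enters only a vanishing correction [13].

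Here, we locate the threshold of the individual-based HV-SIS model in the plane, for vectors that live long compared with their flights and with a human infection. Our contribution has two parts.

First, we prove that, as $\mu\to0$ with the other parameters fixed, the critical birth rate satisfies

$$\omega_c\sim\frac{\mu^2\log(1/\mu)}{8\pi D}, \tag{2}$$

where $D$ is the diffusion rate of vectors. The three epidemiological parameters in (1) have disappeared, and vector mobility has taken their place. A more general formula also covers weak contagion and interpolates between (1) and (2).

Second, we find the best placement of protection among all patterns that are evenly spread over cells much smaller than the flight range. Suppose that $\omega$ exceeds (2) by a fixed factor $\sigma>1$ and that the cells have side $\mu^{-\alpha/2+o(1)}$. Then the fraction of humans that must be protected tends to

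$$\frac{\sigma-1}{\sigma-1+\alpha}.$$

This equals the classical herd-immunity level $1-1/\sigma$ only for $\alpha=1$. For finely scattered protection ($\alpha=0$), almost everybody must be protected.

The mechanism is recurrence: two planar walks that meet once tend to meet many times. The constant in (2) comes from the range of the planar walk [15]. The addition of a reaction resistance and a diffusion resistance goes back to [16], and the efficiency of scattered targets to [17]. Our extinction proof counts chains of distinct particles, as in [9], [10]. Our survival proof is a block construction in the tradition of [18], [19].

## II. Planar Human-Vector SIS Epidemic Model

One human lives at each site of $\mathbb Z^2$, and $|\cdot|$ denotes the maximum norm. The human with home $i$ spends a share $q(j-i)$ of the time at site $j$, where $q$ is a finitely supported probability distribution. The humans in a set $U\subseteq\mathbb Z^2$ are *exposed*, and the others are fully protected. The dynamics are as follows.

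- Non-carrier vectors are born at rate $\omega$ at each site. Every vector jumps to each of the four neighboring sites at rate $D$ and dies at rate $\mu$.
- A carrier at $j$ infects the human $i\in U$ at rate $\beta_hq(j-i)$.
- An infected human $i$ turns each non-carrier at $j$ into a carrier at rate $\beta_vq(j-i)$, and becomes susceptible again at rate $\gamma$.

If $U=\mathbb Z^2$ and correlations are neglected, spatially constant densities obey the ODEs of [2].

Initially, all humans are susceptible. The non-carriers are in their stationary state, with independent Poisson numbers of mean $\rho:=\omega/\mu$ per site, and one carrier is added at the origin. The disease *survives* if, with positive probability, an infected human or a carrier is present at all times. Otherwise it *dies out*.

We construct the process from Poisson marks. Each vector $a$, with position $a(t)$, emits *h-marks* at rate $\beta_h$ and *v-marks* at rate $\beta_v$. A mark emitted at $j$ falls on human $i$ with probability $q(j-i)$. Each human has recovery marks at rate $\gamma$, and $\mathcal H$ denotes the collection of all recovery marks.

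The closed interval between two consecutive recovery marks of a human is an *episode*. An episode of an exposed human is a *link* from $a$ to $b$ if it receives an h-mark of $a$ and later a v-mark of $b$. The pathogen spreads along finite, time-ordered chains of such marks. The construction is monotone in $\omega$, $\beta_h$, $\beta_v$, and $U$, so we can define

$$\omega_c(U):=\inf\{\omega:\text{the disease survives}\}.$$

Taking births at all real times, the vectors other than the initial carrier form a Poisson process of marked paths. We write its intensity as $\rho\nu$. Under $\nu$, the vectors alive at any given time have positions distributed as counting measure, and independent exponential ages with rate $\mu$.

To describe protection, we partition $\mathbb Z^2$ into a grid of $\ell\times\ell$ cells. We call $U$ an *$(\ell,\theta)$-pattern* if every cell contains exactly $\theta\ell^2$ exposed humans. The *clustered* pattern $U^*$ is obtained by filling every cell in the same way, row by row. No protection corresponds to $\ell=\theta=1$.

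**Assumption 1.** The quantities $\gamma,D,q$ and two constants $\bar\beta,\theta_0>0$ are fixed, and $\mu\to0$. The remaining parameters may depend on $\mu$, subject to

$$\beta_h,\beta_v\le\bar\beta,\qquad \beta_h\beta_v\ge\sqrt\mu,\qquad \theta\ge\theta_0,\qquad \mu\ell^2\to0.$$

In particular, any fixed positive contagion rates are allowed.

## III. Main Results on the Planar HV-SIS Epidemic Model

Assumption 1 holds throughout this section, $U$ is an $(\ell,\theta)$-pattern, and $\Lambda:=\log(1/\mu)$. Constants $c,C>0$ depend only on the fixed quantities in Assumption 1, while $C_W$ may also depend on a cutoff $W$. Estimates are meant for small $\mu$ and are uniform in positions and patterns.

Let $p_t$ be the transition kernel of a vector's walk. For a unit vector $e$, we use the standard bounds [20]

$$\begin{gathered}p_t(x)\le p_t(0)\le \frac Ct,\qquad p_t(0)=\frac1{4\pi Dt}+O(t^{-2}),\\ |p_t(x+e)-p_t(x)|\le Ct^{-3/2},\qquad \sum_x|p_t(x+e)-p_t(x)|\le Ct^{-1/2}.\end{gathered} \tag{3}$$

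By Doob's inequality, the walk moves farther than $y$ within time $t$ with probability at most $Ct/y^2$. If $t\ge1$, this probability is also at most $C(t/y^2)^4$.

We begin with the local rate at which links are formed. Let $\mathbb P_{x,y}$ be the law of $\mathcal H$ and of two immortal vectors $a,b$ started at $x,y$. A link is *short* if its episode lasts at most $W$ and both vectors stay within distance $W$ of the human's home throughout the episode.

Consider an episode that starts at time $0$ and belongs to an exposed human at the origin. Let $\phi(x,y)$ and $\phi_W(x,y)$ be the $\mathbb P_{x,y}$-probabilities that it is a link and a short link, respectively. Set

$$\kappa:=\gamma\sum_{x,y}\phi(x,y),\qquad \kappa_W:=\gamma\sum_{x,y}\phi_W(x,y).$$

**Lemma 1.** *We have $c\beta_h\beta_v\le\kappa\le\beta_h\beta_v/\gamma$. Moreover, $\kappa_W\ge(1-\epsilon_W)\kappa$, where $\epsilon_W\to0$ as $W\to\infty$, uniformly in $\beta_h,\beta_v$. If $q(0)=1$, then*

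$$\frac1\kappa=\gamma\Big(\frac1{\beta_h}+G\Big)\Big(\frac1{\beta_v}+G\Big),\qquad G:=\int_0^\infty e^{-\gamma t}p_t(0)\,dt. \tag{4}$$

*Proof.* For a vector that emits marks at rate $\beta$, let $t_1$ be the time of its first mark on human $0$, and put $A(\beta)=\sum_x\mathbb E_xe^{-\gamma t_1}$. Counting measure is invariant for the walk, so the Markov property gives $\kappa=\gamma A(\beta_h)A(\beta_v)$.

Summing $e^{-\gamma t}$ over all marks on human $0$, rather than only the first, gives $\beta/\gamma$. After the first mark, the expected discounted number of further marks lies in $[0,\beta/\gamma]$, and it equals $\beta G$ if $q(0)=1$. Hence $\beta/(\gamma+\beta)\le A(\beta)\le\beta/\gamma$, and (4) holds.

To bound $\kappa-\kappa_W$, count pairs of marks. An episode of length $L$ receives ordered pairs of total mass $\beta_h\beta_vL^2/2$. At the time of its mark, each vector is in the support of $q$, and by reversibility it is a two-sided walk from there. Thus, for large $W$,

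$$\kappa-\kappa_W\le C\beta_h\beta_v\,\mathbb E\big[L^2(\mathbf 1_{L>W}+L/W^2)\big],$$

where $L$ is exponential with rate $\gamma$. ∎

The threshold will be expressed through

$$\Gamma:=\frac1{8\pi D}\Big(\Lambda+\frac{1-\theta}{\theta}\log\ell^2\Big),\qquad \lambda:=\Big(\frac1{\theta\kappa}+\Gamma\Big)^{-1}.$$

Since $c\Lambda\le\Gamma\le C\Lambda$, Assumption 1 and Lemma 1 give

$$\frac{c\kappa}{1+\kappa\Lambda}\le\lambda\le\frac C\Lambda,\qquad \kappa\le C\Lambda\lambda,\qquad \frac\lambda\mu\to\infty. \tag{5}$$

Define $H_t(x,y):=\sum_{i\in U}p_t(i-x)p_t(i-y)$. By the Mecke formula [21] for the recovery marks, the mean rate under $\mathbb P_{x,y}$ at which short links start at time $s>0$ is

$$\gamma\sum_{u,v}\phi_W(u,v)H_s(x-u,y-v). \tag{6}$$

The same formula with $\phi$ counts all links.

Let $w:=\ell/\Lambda^2$. We call a site $i\in U$ *deep* if $\ell\le\Lambda^4$, or if all sites within distance $w$ of $i$ belong to $U$.

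**Lemma 2.** *The following estimates hold.*

*i) For all $x$ and $t>0$, $\big|\sum_{i\in U}p_t(i-x)-\theta\big|\le C\ell t^{-1/2}$.*

*ii) For all $x,y$, $\int_0^{1/\mu}H_t(x,y)\,dt\le\theta\Gamma+C$.*

*iii) If $x,y$ are within distance $2\Lambda$ of the same deep site, then $\int_0^\infty e^{-2\mu t}H_t(x,y)\,dt\ge\theta\Gamma-C\log\Lambda$.*

*Proof.* The function $\mathbf 1_U-\theta$ sums to zero on each cell. For summable $F$, the $\ell^1$ Poincaré inequality on the cells therefore gives

$$\Big|\sum_{i\in U}F(i)-\theta\sum_iF(i)\Big|\le C\ell\sum_{i,e}|F(i+e)-F(i)|.$$

Together with (3), this proves i) and

$$|H_t(x,y)-\theta p_{2t}(x-y)|\le C\ell t^{-3/2}. \tag{7}$$

For ii), use $H_t\le p_{2t}(0)$ on $[0,\ell^2]$ and (7) on $[\ell^2,1/\mu]$. The total is at most

$$\frac1{8\pi D}\Big(\log\ell^2+\theta\log\frac1{\mu\ell^2}\Big)+C=\theta\Gamma+C.$$

For iii), since $H_t\le C/t$, dropping the exponential on $[0,1/\mu]$ changes the integral by at most $C$. By (3), for $t\ge1$,

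$$p_{2t}(x-y)\ge\frac1{8\pi Dt}-C\Lambda t^{-3/2}.$$

By (7), the interval $[\max(\ell,\Lambda)^2,1/\mu]$ then contributes at least $\theta\log(1/(\mu\ell^2))/(8\pi D)-C\log\Lambda$. This suffices if $\ell\le\Lambda^4$.

Otherwise, a walk from $x$ must travel farther than $w/2$ to leave $U$. Hence $H_t(x,y)\ge p_{2t}(x-y)-C/w^2$. The interval $[\Lambda^2,w^2]$ therefore contributes the remaining $\log\ell^2/(8\pi D)-C\log\Lambda$. ∎

We can now prove extinction below the threshold.

**Proposition 1.** *Let $U=U^*$ and $\epsilon>0$. If $\omega\le(1-\epsilon)\mu^2/\lambda$ and $\mu$ is small, the disease dies out.*

*Proof.* Let $a$ be a mortal vector at $x$ at time $0$, and let $b$ have distribution $\nu$. Denote by $m_x$ the product measure of $a$, $b$, and $\mathcal H$. Let $\tau^*$ be the first time at which $b$ puts a v-mark on an episode of an exposed human that has already received an h-mark of $a$ after time $0$. Put

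$$\mathcal R:=\rho\sup_xm_x(\tau^*<\infty).$$

First, we show that $\mathcal R<1$ implies extinction. Consider distinct vectors $a_0,\dots,a_n$, where $a_0$ is the initial carrier. Put $t_0=0$, and define $t_{k+1}$ as $\tau^*$ for the pair $(a_k,a_{k+1})$, using only marks after $t_k$. Every vector that becomes a carrier ends such a sequence with all $t_k$ finite. Indeed, after loops are erased from its chain of infection, the times $t_k$ are no later than the times of that chain.

Apply the multivariate Mecke formula [21] and integrate out $a_n,\dots,a_1$ in turn. By the strong Markov property at $t_{k-1}$ and the stationarity of $\nu$, the integration over $a_k$ contributes a factor at most $\mathcal R$. The expected number of sequences of length $n$ is thus at most $\mathcal R^n$. If $\mathcal R<1$, there are finitely many carriers in total, and the disease dies out.

Second, we discard atypical transmissions. Under $m_x$, consider an h-mark of $a$ at time $s$ and a v-mark of $b$ at time $s+u$ on a common episode of some human $i$, exposed or not. Such pairs have intensity $\beta_h\beta_ve^{-\mu s-\gamma u}\,ds\,du$. Call a pair *exceptional* in any of the following cases.

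- The episode started before time $0$ or before $b$ was born. This has conditional probability at most $e^{-\gamma s}+\mu(u+1/\gamma)$.
- At time $s+u$, the vector $a$ is dead or farther than $\Lambda$ from $i$. This has conditional probability at most $\mu u+Cu/\Lambda^2$.
- The human $i$ is exposed but not deep. This has conditional probability at most $C\Lambda^{-2}(1+\ell s^{-1/2})$.

The last case arises only if $\ell>\Lambda^4$. The sites of $U^*$ that are not deep then occupy at most $Cw$ residue classes of rows modulo $\ell$. Each class has probability at most $1/\ell+Cs^{-1/2}$, because the one-dimensional kernel is unimodal.

Integrating and using (5), the exceptional pairs have total mass at most $C\kappa/(\mu\Lambda^2)=o(\lambda/\mu)$.

Third, let $\mathcal N$ count the links that start after time $0$ while $b$ is alive. By the Mecke formula and Lemma 2 i),

$$\int\mathcal N\,dm_x\le\kappa\int_0^\infty e^{-\mu s}(\theta+C\ell s^{-1/2})\,ds=(1+o(1))\frac{\theta\kappa}\mu.$$

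Let $E$ be the event that $\tau^*<\infty$ and that the transmission at $\tau^*$ is not exceptional. This event is determined at time $\tau^*$. On $E$, the first link is counted in $\mathcal N$, and both vectors are alive within distance $\Lambda$ of a deep site.

By the strong Markov property, (6), and Lemma 2 iii), the expected number of short links starting after $\tau^*$ is then at least $e^{-2\mu W}\kappa_W(\theta\Gamma-C\log\Lambda)$. Consequently,

$$m_x(E)\big(1+(1-\epsilon_W-o(1))\theta\kappa\Gamma\big)\le(1+o(1))\frac{\theta\kappa}\mu.$$

Since $W$ is arbitrary, $m_x(\tau^*<\infty)\le(1+o(1))\lambda/\mu$. Hence $\mathcal R\le(1+o(1))\omega\lambda/\mu^2<1$. ∎

For survival, we need a matching lower bound and a second-moment estimate. Under $\mathbb P_{x,y}$, let $\tau$ be the first time at which a short link that started after time $0$ ends. For a given $t$, define

$$Z:=\sum_y\mathbb P_{x,y}(\tau\le t\mid a,\mathcal H),\qquad Z':=\sum_x\mathbb P_{x,y}(\tau\le t\mid b,\mathcal H).$$

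**Lemma 3.** *Fix $W$ and $\delta\in(0,1]$, and let $t=\delta/\mu$. Then*

$$\mathbb EZ\ge(1-\epsilon_W-o(1))\lambda t,\qquad \mathbb EZ^2+\mathbb EZ'^2\le C(\lambda t)^2.$$

*The second bound also holds, with the same $\lambda$, when $U$ is replaced by $\mathbb Z^2$.*

*Proof.* Let $\mathcal N$ count the short links contained in $(0,t]$. By (6) and Lemma 2 i),

$$\sum_y\mathbb E_{x,y}\mathcal N\ge(1-o(1))\theta\kappa_Wt.$$

Each of these links, except the one ending at $\tau$, either starts after $\tau$ or contains $\tau$. By (6) and Lemma 2 ii), links of the first kind have conditional mean at most $\kappa(\theta\Gamma+C)$.

We bound links of the second kind in two ways. They belong to humans within distance $W$ of $a(\tau)$, so there are at most $C_W$ of them.

Alternatively, two distinct short links that overlap in time require two h-marks and two v-marks within a time $2W$. At the first of these marks, $|a-b|\le2W$. Since $\sum_y\mathbb P_{x,y}(|a(s)-b(s)|\le2W)\le C_W$ for every $s$, such pairs of links have total mass at most $C_W\kappa^2t$. Therefore

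$$(1-o(1))\theta\kappa_Wt\le(1+\theta\kappa\Gamma+C\kappa)\,\mathbb EZ+C_W\min\{\mathbb EZ,\kappa^2t\}.$$

The last term is $o(\kappa t)$ if $\kappa\le\Lambda^{-1/2}$, and $o(\kappa\Gamma)\,\mathbb EZ$ otherwise. This proves the first bound.

For the second bound, monotonicity allows us to take $U=\mathbb Z^2$. Then $\mathbb EZ=\mathbb EZ'=:M$ by translation invariance. The short links starting in $(0,2t]$ have total mass $2\kappa_Wt$.

If $\tau\le t$, the vectors are within distance $2W$ at time $\tau$. By (3) and (6), at least $c\kappa_W\Lambda$ further short links start on average in $(\tau,\tau+t]$. Hence, by (5),

$$M\le\frac{2\kappa_Wt}{1+c\kappa_W\Lambda}\le C\lambda t.$$

Now add a third independent vector $b'$, started at $y'$, and let $\tau'$ be the time $\tau$ for the pair $(a,b')$. Then

$$\mathbb EZ^2\le2\sum_{y,y'}\mathbb P(\tau\le\tau'\le t).$$

At time $\tau$, the position of $b'$, summed over $y'$, is distributed as counting measure. If the link ending at $\tau'$ starts after $\tau$, it contributes at most $M$. Otherwise it contains $\tau$, so $|b'(\tau)-a(\tau)|\le2W$, which contributes at most $C_W$.

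Thus $\mathbb EZ^2\le2M(M+C_W)\le C(\lambda t)^2$, because $\lambda t\to\infty$. The same argument with two copies of $a$ bounds $\mathbb EZ'^2$. ∎

We next follow a bounded set of carriers for a small fraction of a lifetime. Fix $\epsilon\in(0,1)$ and set

$$\omega=(1+2\epsilon)\mu^2/\lambda. \tag{8}$$

Then $\rho\lambda=(1+2\epsilon)\mu$, and $\rho/\mu\to\infty$ by (5). Choose $\eta>0$ with $(1+2\epsilon)(1-\eta)^3>1+\epsilon$, and then $W$ with $\epsilon_W<\eta$. For a small $\delta>0$, put

$$h=\delta/\mu,\qquad r=\delta^{1/4}\mu^{-1/2}.$$

Let $S$ and $V$ be finite sets of live vectors with given positions at time $0$. The *zone* of $S$ consists of the sites within distance $3r$ of a member of $S$. We say that $V$ is *regular* if, on this zone,

$$(1-\eta)\rho\le\varrho(y):=\sum_{b\in V}p_{\eta h}(y-b(0))\le2\rho. \tag{9}$$

A vector $a\in S$ is *tame* if it lives and stays within distance $r$ of $a(0)$ until time $h$. For $a\in S$ and $b\in V\setminus S$, let $I_{ab}$ be the indicator of the following three events:

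- $a$ is tame;
- $b$ lives until time $h$ and stays within distance $r$ of $b(\eta h)$ during $[\eta h,h]$;
- a short link from $a$ to $b$ is contained in $(\eta h,h]$.

If $I_{ab}=1$, then $b(\eta h)$ lies in the zone and $|b(h)-a(0)|\le4r$.

**Lemma 4.** *Fix a sufficiently small $\delta$. Let $V$ be regular, and let $|S|$ be bounded independently of $\mu$. Then:*

*i) $(1+\epsilon)\delta\le\sum_b\mathbb EI_{ab}\le C\delta$ for every $a\in S$;*

*ii) $\sum_{a\ne a'}\sum_b\mathbb E[I_{ab}I_{a'b}]=o(1)$;*

*iii) $\operatorname{Var}\sum_{a,b}f(b(h))I_{ab}\le C|S|+o(1)$ for every $f:\mathbb Z^2\to[0,1]$.*

*Proof.* Lifetimes are independent of paths and marks, so we compute with immortal vectors and insert the survival probabilities. We use $Z,Z'$ for the window $(\eta h,h]$. Constants implicit in $O(\cdot)$ may depend on $\delta,\eta,W$ and on the bound on $|S|$.

i) The upper bound follows from $2\rho\,\mathbb EZ\le C\delta$. For the lower bound, removing $S$ from $V$ reduces $\varrho$ by $O(\mu)=o(\rho)$.

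Each vector violates its displacement restriction with probability at most $C(h/r^2)^4=C\delta^2$. By Cauchy–Schwarz and Lemma 3, the restriction on $a$ reduces $\mathbb EZ$ by at most $C\delta\lambda h$.

The restriction on $b$ costs at most the same amount. To see this, bound the loss by its value for $U=\mathbb Z^2$, use translation invariance to sum over the position of $a$ instead of that of $b$, and apply Cauchy–Schwarz to $Z'$. Hence

$$\sum_b\mathbb EI_{ab}\ge e^{-2\delta}(1-\eta-o(1))\big((1-\eta)^2-C\delta\big)\rho\lambda h\ge(1+\epsilon)\delta.$$

ii) The distributions of $a(\eta h)$ and $a'(\eta h)$ are bounded pointwise by $O(\mu)$. Given $b$ and $\mathcal H$, the two links are independent and occur with probability $O(\mu^2Z'^2)$, whose mean is $O(\lambda^2)$. The expected number of $b\in V$ with $b(\eta h)$ in the zone is $O(\rho/\mu)$. The sum is therefore $O(\lambda^2\rho/\mu)=O(\lambda)=o(1)$.

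iii) Expand the variance over pairs $(a,b),(a',b')$. The diagonal terms sum to at most $C|S|$ by i). The terms with $a=a'$ and $b\ne b'$ sum to at most $|S|(2\rho)^2C(\lambda h)^2\le C|S|$ by Lemma 3. The terms with $a\neq a'$ and $b=b'$ are covered by ii).

Suppose that the four vectors are distinct, and condition on them. Consider all $(i,s)$ such that, within the window, $a$ puts an h-mark on $i$ at time $s$ and $b$ puts a v-mark on $i$ during $(s,s+W]$. The variable $I_{ab}$ depends only on the recovery marks in the union of the corresponding sets $\{i\}\times[s-W,s+W]$.

If the unions for $(a,b)$ and $(a',b')$ are disjoint, the two terms are conditionally independent. Moreover, their conditional means are independent random variables. The covariance is thus at most the probability that the unions intersect and that $b(\eta h),b'(\eta h)$ lie in the zone.

This event requires four marks, one from each vector, on a single human within a time $O(1)$. Sum over the mark of $a$, which gives a factor $\beta_hh$. Next, $a'$ has density $O(\mu)$. Finally, the vectors that were in the zone at time $\eta h$ have total density at most $2\rho$ at all later times. Summed over $b,b'$, the probability is

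$$O(\beta_h^2\beta_v^2\,h\mu\rho^2)=O(\kappa^2\rho^2)=O(\mu^2\Lambda^2)=o(1).\qquad∎$$

Iterating Lemma 4 moves the infection between the boxes

$$Q_z:=\{x\in\mathbb Z^2:|\sqrt\mu\,x-2z|<1\},\qquad z\in\mathbb Z^2.$$

**Lemma 5.** *Assume (8). There are constants $T_*$ and $K$ such that, for every $\zeta>0$, the following holds for some $N$ and all small $\mu$. Given $N$ carriers in $Q_z$ at time $0$, there is an event of probability at least $1-\zeta$ on which each of the four neighboring boxes contains at least $N$ carriers at time $T_*/\mu$.*

*This event depends only on the following, up to time $T_*/\mu$: the future of these $N$ carriers, and the newborn vectors, the recovery marks, and the part of $U$ within distance $K\mu^{-1/2}$ of the center of $Q_z$.*

*Proof.* All estimates are uniform in space, so take $z=0$. Choose $T_0$ with $e^{-T_0}<\eta/2$. We first wait for a time $T_0/\mu$, and then run $n$ steps of length $h$. Here $T:=n\delta\ge1$ and $\delta$ are chosen below, and $T_*=T_0+T$.

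Let $S_0$ consist of the initial carriers that are alive and in $Q_0$ after the wait. By the central limit theorem, each does so independently with probability at least $2c'$, where $c'>0$ depends only on $T_0$ and $D$. Thus $|S_0|\ge c'N$ with probability $1-O(1/N)$.

At the start of step $k$, let $V_k$ consist of the live vectors born after time $0$ within distance $K\mu^{-1/2}$ of the origin. Let $S_{k+1}$ consist of the tame members of $S_k$ and of all $b\in V_k\setminus S_k$ with $I_{ab}=1$ for some $a\in S_k$. All these vectors are carriers. All the zones lie within distance $L\mu^{-1/2}$ of the origin, where $L=1+4(n+1)\delta^{1/4}$.

We check that each $V_k$ is regular with probability $1-o(1)$. Its positions form a Poisson process of intensity at most $\rho$. If $K$ is large compared with $L$, then for $|y|\le L\mu^{-1/2}$,

$$(1-\tfrac34\eta)\rho\le\mathbb E\varrho(y)\le\rho,\qquad \operatorname{Var}\varrho(y)=O(\rho\mu)=o(\rho^2).$$

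Also, $|V_k|=O(\rho/\mu)$ with probability $1-o(1)$. In that case, (3) shows that $\varrho/\rho$ is $O(\sqrt\mu)$-Lipschitz. Chebyshev's inequality on a grid with a bounded number of points now gives (9) on the whole region.

For a neighbor $z'$ of the origin, define

$$g_n(x)=\big(1-|\sqrt\mu\,x-2z'|\big)_+,\qquad g_k=p_h*g_{k+1}.$$

These functions take values in $[0,1]$, are $\sqrt\mu$-Lipschitz, and satisfy $|g_k-g_{k+1}|\le C\sqrt\delta$. By the central limit theorem, $g_0\ge c/T$ on $Q_0$. Let $F_k$ be the sum of $g_k$ over the positions of $S_k$.

Consider a member of $S_k$ at $x$. It contributes to $F_{k+1}$ both itself and through its links. By Lemma 4 i), the mean of these contributions is at least

$$e^{-\delta}\big(g_k(x)-C\delta^2\big)+(1+\epsilon)\delta\big(g_k(x)-C\delta^{1/4}\big)\ge(1+\epsilon\delta)g_k(x)-C\delta^{5/4}.$$

By Lemma 4 ii), with probability $1-o(1)$ no vector is counted twice. The contributions of the tame vectors themselves are independent. Hence, by Lemma 4 iii) and Chebyshev's inequality,

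$$\begin{aligned}|S_{k+1}|&\le(1+C\delta)|S_k|+N^{3/4},\\ F_{k+1}&\ge(1+\epsilon\delta)F_k-C\delta^{5/4}|S_k|-N^{3/4}\end{aligned}$$

hold for all four neighbors, except with conditional probability $C|S_k|N^{-3/2}+o(1)$.

For large $N$, induction shows that, with probability $1-O(N^{-1/2})-o(1)$, we have $|S_k|\le2e^{CT}N$ for all $k\le n$ and

$$\frac{F_n}N\ge\frac{cc'}{T}e^{\epsilon T/2}-CTe^{CT}\delta^{1/4}-ne^{T}N^{-1/4}.$$

Choose $T$ so that the first term is at least $3$. Then choose $\delta=T/n$ so small that the second term is at most $1$. This fixes $K$. Finally, take $N$ large and $\mu$ small. With probability at least $1-\zeta$, we obtain $F_n\ge N$, so each $Q_{z'}$ contains at least $N$ carriers. The construction has used only the stated local data. ∎

**Theorem 1.** *Under Assumption 1, uniformly over all $(\ell,\theta)$-patterns $U$,*

$$\omega_c(U)\le(1+o(1))\,\mu^2\left[\frac1{\theta\kappa}+\frac1{8\pi D}\Big(\log\frac1\mu+\frac{1-\theta}\theta\log\ell^2\Big)\right], \tag{10}$$

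*with asymptotic equality for the clustered pattern $U^*$. In particular, without protection,*

$$\omega_c(\mathbb Z^2)\sim\mu^2\Big(\frac1\kappa+\frac{\log(1/\mu)}{8\pi D}\Big). \tag{11}$$

*Proof.* The lower bound for $U^*$ is Proposition 1. For the upper bound, it suffices to prove survival under (8).

With positive probability, $Q_0$ contains $N$ carriers at time $1$. We condition on this event. For integers $j$ and $k\ge0$ with $j+k$ even, declare $(j,k)$ *closed* if two things happen: $Q_{(j,0)}$ contains $N$ carriers at time $1+kT_*/\mu$, and the event of Lemma 5 fails for $N$ of them, selected by a fixed rule. Otherwise, $(j,k)$ is *open*.

Given the past, sites of the same level at mutual distance greater than $K$ are independent. Conditioning level by level, any $m$ sites at mutual distance greater than $K$ are all closed with probability at most $\zeta^m$.

By [19, Thm. 4.1], if $\zeta$ is small enough in terms of $K$, this property implies that, with positive probability, there is an infinite open path from $(0,0)$ with steps $(\pm1,1)$. Along this path, every box contains $N$ carriers at the corresponding time. Hence the disease survives. ∎

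**Remark 1.** For fixed contagion rates, (11) reduces to (2). Thus the value of $\sigma_0$ at the true threshold diverges like $\log(1/\mu)$. Vector dispersal determines the leading constant, while human movement enters only through $\kappa$. If instead $\beta_h,\beta_v\to0$ within Assumption 1, with $\beta_h\beta_v\Lambda\to0$, then $\kappa\sim\beta_h\beta_v/\gamma$ and (11) becomes the well-mixed condition $\sigma_0=1$.

## IV. Control of the Planar HV-SIS Model

In this section, $\beta_h$ and $\beta_v$ are fixed, and the uncontrolled disease exceeds its threshold by a fixed factor $\sigma>1$:

$$\omega=\sigma\,\frac{\mu^2\Lambda}{8\pi D}. \tag{12}$$

Vector control replaces $\mu$ by $\mu+u_1$. By (11), the smallest relative increase $u_1/\mu$ that eradicates the disease tends to $\sqrt\sigma-1$, in analogy with the ODE. Protection behaves differently, and two natural ways of deploying it fail.

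**Corollary 1.** *Assume (12). For all small $\mu$, the disease survives in each of the following cases.*

*i) The contagion rate of human $i$ at time $t$ is reduced to $\beta_h-u_2(i,t)\ge\underline\beta$, where $u_2\ge0$ may depend on the entire past and $\underline\beta\log(1/\mu)\to\infty$.*

*ii) Each human is, independently, either left exposed with a fixed probability $\theta'>0$ or fully protected. In this case, survival holds for almost every resulting set $U$.*

*Proof.* i) By thinning the h-marks, the controlled process dominates the homogeneous one with rate $\underline\beta$. For that process, Assumption 1 holds and $1/\kappa=o(\Lambda)$. The claim follows from (11).

ii) Put $\ell=\lceil\Lambda\rceil$ and $\theta=\lfloor\theta'\ell^2/2\rfloor/\ell^2$. Then $1/\lambda\sim\Lambda/(8\pi D)$, so by monotonicity we may assume (8) for some $\epsilon>0$.

Call $z$ *good* if every cell within distance $K\mu^{-1/2}$ of the center of $Q_z$ has at least $\theta\ell^2$ exposed humans. Near a good $z$, the set $U$ contains an $(\ell,\theta)$-pattern, so Lemma 5 applies there.

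There are $O(1/\mu)$ such cells, and each fails with probability at most $e^{-c\Lambda^2}$. The good sites therefore form a field with bounded range of dependence and density tending to one. Such a field dominates an independent field whose density also tends to one [22].

Almost surely, there is thus a doubly infinite path of good sites with steps up and to the right. The proof of Theorem 1 applies along this path in place of the horizontal axis. ∎

Protection regains its effect when it is clustered. Suppose that

$$\ell\to\infty,\qquad \mu\ell^2\to0,\qquad \frac{\log\ell^2}{\Lambda}\to\alpha\in[0,1]. \tag{13}$$

By Theorem 1, the best $(\ell,\theta)$-pattern with $\theta\ge\theta_0$ multiplies the critical birth rate by

$$1+\alpha\,\frac{1-\theta}{\theta}+o(1). \tag{14}$$

**Remark 2.** When correlations are neglected, Lemma 2 i) shows that one infected human produces $\sigma_0(\theta+o(1))$ secondary human cases for every pattern. Mean-field theory thus predicts the factor $1/\theta$ at all of these scales. In the stochastic model, two vectors that meet near a protected human are likely to meet again near an exposed one, unless the whole neighborhood is protected.

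We finally turn to the minimum-cost problem of [2]. A policy consists of an additional death rate $u_1\ge0$, an $(\ell,\theta)$-pattern $U$ with any $\theta\in[0,1]$, and a reduction $u_2\in[0,\beta_h]$ of the contagion rate of exposed humans. For fixed $c_1,c_2>0$, its cost is

$$J=c_1\frac{u_1}\mu+c_2\Big[1-\theta\Big(1-\frac{u_2}{\beta_h}\Big)\Big].$$

This cost is linear in the relative increase of vector mortality and in the average relative reduction of the human contagion rate.

**Theorem 2.** *Assume (12) and (13). Let $J^*$ be the infimum of $J$ over all policies under which the disease dies out. Then*

$$\lim_{\mu\to0}J^*=\min\Big\{c_1(\sqrt\sigma-1),\ c_2\,\frac{\sigma-1}{\sigma-1+\alpha}\Big\}. \tag{15}$$

*The first value is approached by vector control alone, and the second by clustered full protection alone.*

*Proof.* Put $\theta_*=\alpha/(\sigma-1+\alpha)$. By Theorem 1, any fixed $u_1/\mu>\sqrt\sigma-1$ eradicates the disease for small $\mu$. If $\alpha>0$, so does the pattern $U^*$ with $\theta$ tending to any limit in $(0,\theta_*)$. If $\alpha=0$, we use $U=\emptyset$. This proves the upper bound.

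For the lower bound, take eradicating policies of bounded cost as $\mu\to0$. Along a subsequence, $u_1/\mu\to s$, $u_2\to\bar u_2$, and $\theta\to\bar\theta$. If $\bar u_2=\beta_h$ or $\bar\theta\le\theta_*$, the limiting cost is at least $c_2(1-\theta_*)$, which is the second value in (15).

Otherwise, Assumption 1 holds with death rate $\mu+u_1$, and $\kappa$ is bounded away from zero. Since the disease dies out, (10) gives

$$\sigma\le(1+s)^2\Big(1+\alpha\frac{1-\bar\theta}{\bar\theta}\Big).$$

The limiting cost is therefore at least

$$c_1\left(\sqrt{\frac{\sigma\bar\theta}{\alpha+(1-\alpha)\bar\theta}}-1\right)+c_2(1-\bar\theta).$$

For $\alpha=0$, this is at least $c_1(\sqrt\sigma-1)$. For $\alpha>0$, it is a concave function of $\bar\theta\in[\theta_*,1]$, and its values at the two endpoints are those in (15). ∎

In these units, the well-mixed optimum of [2] is $\min\{c_1(\sqrt{\sigma_0}-1),\,c_2(1-1/\sigma_0)\}$. The conclusion that one intervention suffices under linear costs thus persists asymptotically in the plane. However, the choice between the two now depends on the scale at which protection is deployed. For $\alpha=0$, vector control is the cheaper option whenever $\sigma$ is close enough to one, whatever the cost weights.

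## V. Conclusion

We have determined the asymptotic epidemic threshold of the planar stochastic HV-SIS model with long-lived vectors. At fixed contagion rates, it is governed by vector dispersal and differs from the well-mixed threshold by a logarithmically diverging factor. We have also found the largest effect of protection that is evenly spread over cells much smaller than the flight range, a pattern that attains it, and the resulting optimal policy for linear costs.

These results are asymptotic, and the corrections can be expected to decay only logarithmically. They do not cover human infections that last as long as a vector's life or longer, as in malaria. Nor do they cover cells comparable to or larger than the flight range. Further questions include the next term in (11), and whether protection clustered in time obeys a law analogous to (14).
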